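\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\Dchi}[2]{\mathrm{D}_{\chi^2}(#1\,\|\,#2)}
\newcommand{\Srel}[2]{\mathrm{S}(#1\,\|\,#2)}

\title{A short proof for quantum chi-squared tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

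\begin{document}
\maketitle

\begin{abstract}
Flammia and O'Donnell showed that any tomography algorithm with expected
Frobenius-squared error $f/n$ on rank-$r$ dimension-$d$ states can be converted
into one achieving Bures $\chi^2$-divergence $\eps$ from
$\wt O(\sqrt{rd}\,f/\eps)$ copies, or relative entropy $\eps$ from
$\wt O(rf/\eps)$ copies. The conversion preserves single-copy measurements.
We prove this in about two pages. The probabilistic analysis is one induction on
expected values followed by Markov's inequality, and one estimator serves for both
divergences.

We use $O(\log 1/\eps)$ rounds of adaptivity, plus $O(\log\log(d/r))$ more in the
$\chi^2$ case. The original statement has no such additive term. In a separate
section we show that it cannot be removed.
\end{abstract}

\epigraph{\emph{The Bures $\chi^2$ divergence is an especially challenging
distance measure\dots}}{Pelecanos, Spilecki, Tang, and
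Wright~\cite[\S1.2.3]{PSTW26}}

\section{Introduction}

In quantum state tomography one receives $n$ copies of an unknown state
$\rho\in\C^{d\times d}$, perhaps promised to have rank at most $r$, and must write
down an estimate $\wh\rho$. How large $n$ has to be depends on the loss function.
The easiest loss to work with is the Frobenius-squared distance
$\fro{\rho-\wh\rho}^2$. Two much more demanding ones are the Bures
$\chi^2$-divergence $\Dchi{\rho}{\wh\rho}$ and the quantum relative entropy
$\Srel{\rho}{\wh\rho}$. Both charge heavily for errors in directions where
$\wh\rho$ is small.

The main theorem of Flammia and O'Donnell~\cite[Thm.~1.6]{FO24} is a black-box
reduction from these two losses to the easy one. The purpose of this paper is to
give it a short proof.

\subsection{Stronger loss functions, and prior work}

Say that an algorithm has \emph{rate} $f=f(d,r)$ if, given any number $m\ge1$ of
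copies of a $d$-dimensional state $\rho$ of rank at most $r$, it returns a matrix
$Y$ with $\E\fro{\rho-Y}^2\le f/m$. As in~\cite{FO24}, rates are at least $1$ by
convention. The two standard examples are as follows.

\begin{theorem}[\cite{OW16,KRT17}]\label{thm:rates}
Rate $O(d)$ is achievable with collective measurements. Rate $O(rd)$ is achievable
with nonadaptive single-copy measurements.
\end{theorem}

The reduction in~\cite{FO24} works by \emph{peeling}: estimate the state, keep the
large eigenvalues, project onto the remaining subspace, and repeat. Chen, Huang,
Li, Liu, and Sellke~\cite{CHLLS23} independently used peeling, with dyadic
thresholds, for single-copy tomography in infidelity. Their analysis rests on
high-probability operator-norm bounds for a particular estimator.

More recently, Pelecanos, Spilecki, Tang, and Wright~\cite[Thm.~1.4]{PSTW26} showed
that $O(\sqrt{rd^3}/\eps)$ copies suffice for $\chi^2$-tomography, with no
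logarithms. They deduce this from a strong relative-error theorem for one specific
collective measurement. It is therefore not a reduction, and it does not cover
single-copy measurements. We know of no proof of the general reduction other than
the original one.

\subsection{Our results}

\begin{theorem}\label{thm:main}
Let $\calA$ have rate $f=f(d,r)$, and let $0<\eps\le1/2$. For each guarantee below
there is an algorithm $\calA'$ that takes $\eps$, $r$, and $n$ copies of a state
$\rho\in\C^{d\times d}$ of rank at most $r$, runs for $T$ rounds, and outputs a
state $\wh\rho$ meeting the guarantee with probability at least $.99$.
\begin{enumerate}
\item[(a)] $\Dchi{\rho}{\wh\rho}\le\eps$, with
$n=O\bigl(\frac{\sqrt{rd}\,f}{\eps}\log^2\frac{d}{r\eps}\bigr)$ and
$T=O\bigl(\log\frac1\eps+\log\log\frac{4d}{r}\bigr)$.
\item[(b)] $\Srel{\rho}{\wh\rho}\le\eps$, with
$n=O\bigl(\frac{rf}{\eps}\log^2\frac1\eps\,\log^2\frac d\eps\bigr)$ and
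$T=O\bigl(\log\frac1\eps\bigr)$.
\end{enumerate}
In a round, $\calA'$ applies the same two-outcome measurement to each of a batch of
fresh copies and then calls $\calA$ once. Thus if $\calA$ uses single-copy
measurements, so does $\calA'$.\footnote{The stages in~\cite{FO24} access $\calA$
through the same two-outcome filter. If $\calA$ applies one fixed POVM to every
copy, as the uniform-POVM estimator of~\cite{GKKT20} does, then a whole round
amounts to applying one POVM to every copy in the batch.}
\end{theorem}

Substituting Theorem~\ref{thm:rates} recovers the four copy bounds of~\cite{FO24}.

\begin{corollary}
With collective measurements, $\wt O(r^{.5}d^{1.5}/\eps)$ copies suffice for
$\chi^2$-divergence $\eps$, and $\wt O(rd/\eps)$ for relative entropy $\eps$. With
single-copy measurements, the bounds are $\wt O(r^{1.5}d^{1.5}/\eps)$ and
$\wt O(r^2d/\eps)$.
\end{corollary}

Our algorithm also peels. The proof is short because of three changes.
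\begin{itemize}
\item \emph{No round has to succeed.} In~\cite{FO24}, a stage makes progress on the
event that its Frobenius error is small and that its trace and large diagonal
entries are multiplicatively accurate. Securing these events takes median
amplification, extra diagonal measurements, Chernoff and union bounds, and a
stopping rule. We use instead an inequality that holds for every estimate, however
bad (Lemma~\ref{lem:cut}). It can simply be averaged, so none of these devices is
needed.
\item \emph{The trace does not have to be controlled.} The original algorithm ends
by relearning its diagonal with an add-one estimator, in order to obtain a state.
We just divide by the trace. This is harmless by the AM--GM inequality for
$\chi^2$, and by $\ln s\le s-1$ for relative entropy.
\item \emph{One error quantity bounds both losses.} The original route to relative
entropy passes through gentle measurement, infidelity, Hellinger distance, and a
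reverse Pinsker inequality. We go there directly, using concavity of the matrix
logarithm. That is the only outside result we quote in proving
Theorem~\ref{thm:main}.
\end{itemize}

\begin{remark}
Theorem~\ref{thm:main} departs from the printed statement of
\cite[Thm.~1.6]{FO24} in one place. That statement gives $O(\log1/\eps)$ rounds in
case (a) too. Our bound agrees with it whenever
$d/r\le 2^{\mathrm{poly}(1/\eps)}$. The proof in~\cite{FO24} allows about
$\log_2(\sqrt{d/r}/\eps)$ stages (see Thm.~3.18 and Rem.~3.23 there), so our bound
is at least as strong as the one proved. The next theorem shows that a bound
independent of $d$ is false, and that $\log\log d$ is the right order.
\end{remark}

\begin{theorem}\label{thm:rounds}
Let $d$ be sufficiently large and let $1\le T\le\frac1{10}\ln\ln d$. Suppose an
algorithm measures $n$ copies individually in $T$ batches, choosing each POVM from
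its own coins and the outcomes of earlier batches. If it achieves
$\Dchi{\rho}{\wh\rho}\le1$ with probability at least $.99$ for every $\rho$ of rank
at most $T+1$, then $n>d^{1.5}e^{\sqrt{\ln d}}$.
\end{theorem}

Sections~\ref{sec:div} and~\ref{sec:tomo} contain the entire proof of
Theorem~\ref{thm:main}. They do not use Theorem~\ref{thm:rounds}, which is proved in
Section~\ref{sec:rounds}.

\section{Basic results on divergences}\label{sec:div}

We write $\preceq$ for the semidefinite order. We often use the fact that
\begin{equation}\label{eq:cs}
\fro{B}\le\tr B\le\sqrt r\,\fro{B}
\qquad\text{for $B\succeq0$ of rank at most $r$.}
\end{equation}

\subsection{The two divergences}

\begin{definition}
For states $\rho$ and $\omega=\mathrm{diag}(\omega_1,\dots,\omega_d)$, the
\emph{relative entropy} is $\Srel{\rho}{\omega}=\tr\rho(\ln\rho-\ln\omega)$, and the
\emph{Bures $\chi^2$-divergence} is
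\[
\Dchi{\rho}{\omega}
=\sum_{i,j}\frac{2|\rho_{ij}-\omega_{ij}|^2}{\omega_i+\omega_j}
=\sum_{i,j}\frac{2|\rho_{ij}|^2}{\omega_i+\omega_j}-1 .
\]
For general $\omega$, one works in an eigenbasis of $\omega$.
\end{definition}

The logarithm is operator concave, so it lies below its tangent: for
$\rho,\omega\succ0$,
\[
\ln\rho-\ln\omega\preceq
\int_0^\infty(\omega+x\Id)^{-1}(\rho-\omega)(\omega+x\Id)^{-1}\,dx .
\]
See Audenaert and Eisert~\cite[Lem.~6]{AE05}, who also use this to bound relative
entropy. Taking the trace against $\rho$, and using continuity when $\rho$ is
singular, gives the following.

\begin{fact}\label{fact:tangent}
For a state $\rho$ and any $\omega=\mathrm{diag}(\omega_1,\dots,\omega_d)\succ0$,
\[
\tr\rho(\ln\rho-\ln\omega)\le\sum_{i,j}w_{ij}|\rho_{ij}|^2-1,
\qquad w_{ij}=\frac{\ln\omega_i-\ln\omega_j}{\omega_i-\omega_j},
\]
where $w_{ij}=1/\omega_i$ if $\omega_i=\omega_j$.
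\end{fact}

\subsection{Turning an estimate into a state}

Let $\sigma=\mathrm{diag}(q_1,\dots,q_d)\succeq0$ have arbitrary trace, and let $P$
be the projector onto its kernel. We measure the error of $\sigma$ outside the
kernel block by
\[
W=W(\rho,\sigma)=\sum_{i,j\,:\,\max(q_i,q_j)>0}
\frac{|\rho_{ij}-\sigma_{ij}|^2}{\max(q_i,q_j)} .
\]
This does not depend on the choice of eigenbasis. To obtain a state, we pad the
kernel and normalize. Similar weights and padding appear in~\cite{FO24}.

\begin{proposition}\label{prop:state}
Let $0<\mu\le1$, let $s=\tr(\sigma+\mu P)$, and let $\wh\rho=(\sigma+\mu P)/s$.
\begin{enumerate}
\item[(a)] $\Dchi{\rho}{\wh\rho}\le Z+Z^2/4$, where
$Z=2W+\fro{P\rho P}^2/\mu+\mu d$.
\item[(b)] If every nonzero $q_i$ lies in $[\mu,1]$, then
$\Srel{\rho}{\wh\rho}\le\ln(e/\mu)\,(W+\tr P\rho)+\mu d$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $\omega=\sigma+\mu P$ and
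$A=\sum_{i,j}2|\rho_{ij}|^2/(\omega_i+\omega_j)$. Expanding the squares, and then
separating the kernel block from the other entries, gives
\[
A+s-2=\sum_{i,j}\frac{2|\rho_{ij}-\omega_{ij}|^2}{\omega_i+\omega_j}
\le2W+\frac{\fro{P\rho P-\mu P}^2}{\mu}\le Z .
\]
By AM--GM, $\Dchi{\rho}{\wh\rho}=sA-1\le(1+Z/2)^2-1$.

(b) Put $\tau=\tr P\rho$ and $\lambda=\max(\tau,\mu)$. We apply
Fact~\ref{fact:tangent} to $\omega=\sigma+\lambda P$, whose eigenvalues lie in
$[\mu,1]$. For $x>y$ in that interval,
\[
x\cdot\frac{\ln(x/y)}{x-y}=\ln(x/y)+\frac{\ln(x/y)}{x/y-1}\le\ln(e/\mu).
\]
So $w_{ij}\le\ln(e/\mu)/\max(q_i,q_j)$ outside the kernel block. The kernel block
contributes $\fro{P\rho P}^2/\lambda\le\tau$. Hence
\[
\sum_{i,j}w_{ij}|\rho_{ij}|^2-1
=\sum_{i,j}w_{ij}|\rho_{ij}-\sigma_{ij}|^2+\sum_{i:\,q_i>0}(2\rho_{ii}-q_i)-1
\le\ln(e/\mu)W+\tau+1-\tr\sigma .
\]
This bounds $\tr\rho(\ln\rho-\ln\omega)$. To finish, add
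\[
\tr\rho(\ln\omega-\ln\wh\rho)=\tau\ln(\lambda/\mu)+\ln s
\le\tau\ln(1/\mu)+\tr\sigma+\mu d-1 . \qedhere
\]
\end{proof}

\section{Quantum state tomography}\label{sec:tomo}

By Proposition~\ref{prop:state}, it is enough to find $\sigma$ for which both $W$
and the \emph{residual} $P\rho P$ are small. Section~\ref{sec:one} shows that a
small residual can be estimated accurately, and that an accurate estimate leaves a
small residual. Section~\ref{sec:peel} alternates these two facts, and
Section~\ref{sec:params} sets the parameters. Throughout, $\rho$ has rank at most
$r$ and $\calA$ has rate $f$.

\subsection{Estimating and shrinking the residual}\label{sec:one}

The first lemma is the postselection step of~\cite[Prop.~3.15]{FO24}, with a
shorter proof.

\begin{lemma}\label{lem:filter}
Given a projector $P$ and $m$ copies of $\rho$, one round produces a matrix $X$
with $0\preceq X\preceq P$ and $\E\fro{P\rho P-X}^2\le4f\tr(P\rho)/m$.
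\end{lemma}

\begin{proof}
Let $\tau=\tr P\rho$ and write $P\rho P=\tau\rho'$, with $\rho'$ a state of rank at
most $r$. Measuring each copy with $\{P,\Id-P\}$ yields
$N\sim\mathrm{Binomial}(m,\tau)$ copies of $\rho'$. Run $\calA$ on them to get $Y$,
taking $Y=0$ if $N=0$. Then
\[
\tfrac NmY-P\rho P=\tfrac Nm(Y-\rho')+\bigl(\tfrac Nm-\tau\bigr)\rho' .
\]
Conditioning on $N$, the first term has expected squared norm at most
$\E[Nf/m^2]=f\tau/m$. For the second the bound is $\mathrm{Var}[N/m]\le\tau/m$.
So $\E\fro{\frac NmY-P\rho P}^2\le4f\tau/m$. Let $X$ be the Frobenius-nearest point
to $\frac NmY$ in $\{X:0\preceq X\preceq P\}$. This set is closed and convex and
contains $P\rho P$, so the error does not increase.
\end{proof}

The second lemma is the key one. It makes no assumption about the accuracy of $X$.

\begin{lemma}\label{lem:cut}
Let $M\succeq0$ have rank at most $r$, let $X$ be Hermitian, and let $P$ be a
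projector with $PXP\preceq\lambda\Id$, where $\lambda\ge0$. Then
\[
\fro{PMP}\le\sqrt r\,\lambda+\fro{M-X}.
\]
\end{lemma}

\begin{proof}
Put $B=PMP$. By Cauchy--Schwarz and~\eqref{eq:cs},
\[
\fro{B}^2=\tr(BX)+\tr\bigl(B(M-X)\bigr)
\le\lambda\tr B+\fro{B}\fro{M-X}
\le\fro{B}\bigl(\sqrt r\,\lambda+\fro{M-X}\bigr). \qedhere
\]
\end{proof}

\subsection{The peeling algorithm}\label{sec:peel}

Fix numbers $1=\theta_0\ge\theta_1\ge\dots\ge\theta_T>0$ and $\delta>0$, and put
$m=\lceil8rf/\delta\rceil$. Start with $P_0=\Id$, and write $\rho_t=P_t\rho P_t$.
For $t=1,\dots,T$:
\begin{enumerate}
\item Use Lemma~\ref{lem:filter} on $m$ fresh copies to get an estimate $X_t$ of
$\rho_{t-1}$.
\item Let $Q_t$ project onto the eigenvectors of $X_t$ with eigenvalue greater than
$\theta_t/r$, and set $P_t=P_{t-1}-Q_t$.
\end{enumerate}
Return $\sigma=\sum_tQ_tX_t$.

Since $0\preceq X_t\preceq P_{t-1}$, we have $Q_t\preceq P_{t-1}$. Thus
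$Q_1,\dots,Q_T,P_T$ are mutually orthogonal projectors summing to $\Id$. The kernel
projector of $\sigma$ is $P_T$, and the nonzero eigenvalues of $\sigma$ lie in
$(\theta_T/r,1]$.

\begin{theorem}\label{thm:peel}
If $\delta\theta_{t-1}\le\theta_t^2$ for $t=1,\dots,T$, then
\[
\E\tr\rho_T\le2\theta_T,\qquad
\E\fro{\rho_T}^2\le4\theta_T^2/r,\qquad
\E W(\rho,\sigma)\le\delta\sum_{t=1}^T\frac{\theta_{t-1}}{\theta_t}.
\]
\end{theorem}

\begin{proof}
Let $e_t=\fro{\rho_{t-1}-X_t}$. Assume inductively that
$\E\tr\rho_{t-1}\le2\theta_{t-1}$, which is true for $t=1$. Applying
Lemma~\ref{lem:filter} conditionally on the earlier rounds and averaging gives
\begin{equation}\label{eq:err}
\E e_t^2\le8f\theta_{t-1}/m\le\delta\theta_{t-1}/r\le\theta_t^2/r .
\end{equation}
Lemma~\ref{lem:cut}, applied to $\rho_{t-1}$, $X_t$, and $P_t$, gives
$\fro{\rho_t}\le\theta_t/\sqrt r+e_t$. Hence $\E\fro{\rho_t}^2\le4\theta_t^2/r$.
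By~\eqref{eq:cs} and Jensen's inequality, $\E\tr\rho_t\le2\theta_t$. This completes
the induction and proves the first two bounds.

For the third, take an orthonormal basis consisting of the eigenvectors removed in
each round together with a basis of $\ker\sigma$. Consider a pair $(i,j)$ occurring
in $W$. Let $t$ be the first round in which one of its two vectors, say
$|i\rangle$, is removed. Both vectors lie in the range of $P_{t-1}$, and
$\sigma|i\rangle=X_t|i\rangle=q_i|i\rangle$. Therefore
\[
(\rho-\sigma)_{ij}=(\rho_{t-1}-X_t)_{ij}
\qquad\text{and}\qquad\max(q_i,q_j)>\theta_t/r .
\]
Grouping the pairs by $t$ gives $W\le\sum_t(r/\theta_t)e_t^2$. Now
use~\eqref{eq:err}.
\end{proof}

\subsection{Conclusions from the peeling algorithm}\label{sec:params}

Plain halving, $\theta_t=2^{-t}$, already gives both $\wt O(\cdot)$ copy bounds in
$O(\log(d/\eps))$ rounds. We descend slightly faster in order to save rounds.
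Doubly exponential schedules of this kind are familiar from batched
bandits~\cite{PRCS16}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $T\ge1$ and $\kappa\ge1$ to be chosen, set
\[
\eta=2^{-T},\qquad\theta_t=2^{-t}\kappa^{2^{-t}-1},\qquad\delta=\eta/(2\kappa).
\]
Then $\theta_t^2/\theta_{t-1}=2^{-t-1}/\kappa\ge\delta$ and
$\theta_{t-1}/\theta_t=2\kappa^{2^{-t}}\le2\sqrt\kappa$. So
Theorem~\ref{thm:peel} applies, with
\[
\E W\le T\eta/\sqrt\kappa,\qquad n=Tm=O(T2^T\kappa rf).
\]
We output the state $\wh\rho$ of Proposition~\ref{prop:state}. Let $T_0$ be the
least positive integer with $T_02^{-T_0}\le10^{-4}\eps$. Then $T_0=O(\log\frac1\eps)$
and $T_02^{T_0}=O(\frac1\eps\log^2\frac1\eps)$.

(a) Take $\kappa=\sqrt{d/r}$, let $T\ge T_0$ be least with $2^T\ge\log_2\kappa$, and
take $\mu=\eta/d$. Then $n$ and $T$ are as claimed. Also
$\theta_T\le2\eta/\kappa$, so $\E\fro{\rho_T}^2\le16\eta^2/d$. The quantity $Z$ of
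Proposition~\ref{prop:state}(a) therefore satisfies
\[
\E Z\le2T\eta+16\eta+\eta\le.002\,\eps .
\]
By Markov's inequality, $Z\le\eps/5$ with probability at least $.99$. In that case
$\Dchi{\rho}{\wh\rho}\le Z+Z^2/4\le\eps$.

(b) Take $T=T_0$, $\kappa=L^2$ where $L=\ln(d/\eta)$, and $\mu=\theta_T/d$. Again
$n$ and $T$ are as claimed. We have $\eta/L^2\le\theta_T\le\eta/L$, and hence
$\ln(e/\mu)\le1+L+2\ln L\le3L$. Since $\mu\le\theta_T/r$,
Proposition~\ref{prop:state}(b) applies and gives
\[
\E\Srel{\rho}{\wh\rho}\le3L\,(T\eta/L+2\eta/L)+\eta\le.001\,\eps .
\]
Markov's inequality finishes the proof.
\end{proof}

\section{A lower bound on rounds of adaptivity}\label{sec:rounds}

This section serves only to justify the $\log\log$ term in
Theorem~\ref{thm:main}(a). The hard state has $T+1$ random components of widely
separated weights, and each batch can uncover only one more of them. All implied
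constants are universal, and $I(\cdot\,;\cdot)$ is classical mutual information.

We begin with a standard way of bounding the effect of adaptivity by mutual
information; compare~\cite{RZ16}.

\begin{lemma}\label{lem:transport}
Let $V$ be a tuple of independent uniformly random unit vectors in $\C^d$, let $H$
be any random variable, and let $V'$ be a copy of $V$ independent of $H$. If the
real function $F(V,H)$ is $\Lambda$-Lipschitz in $V$ for the Euclidean metric, then
\[
\E F(V,H)^2\le2\E F(V',H)^2+O(\Lambda^2/d)\cdot(I(V;H)+1).
\]
\end{lemma}

\begin{proof}
Let $\bar F=\E[F(V',H)\mid H]$. Concentration of measure on products of
spheres~\cite[Ch.~5]{Led01} gives
$\E\exp\bigl(cd(F(V',H)-\bar F)^2/\Lambda^2\bigr)\le2$, where $c>0$ does not depend
on the number of factors. The Donsker--Varadhan inequality then gives
$(cd/\Lambda^2)\E(F(V,H)-\bar F)^2\le I(V;H)+\ln2$. Now use
$F^2\le2\bar F^2+2(F-\bar F)^2$.
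\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Put $K=e^{\sqrt{\ln d}}$ and suppose $n\le Kd^{1.5}$. Let $K_t=K^{12^{T-t}}$, so
that $K_0\le\exp((\ln d)^{3/4})=d^{o(1)}$. Set $p_t=K_t/\sqrt d$ for $1\le t\le T$,
and $p_0=1-\sum_{t\ge1}p_t\ge K_0/\sqrt d$. Draw independent uniform unit vectors
$v_0,\dots,v_T$ and let
\[
\rho=\sum_{t=0}^Tp_t|v_t\rangle\langle v_t| .
\]
We may give every batch $n$ copies. By refining, we may assume each POVM has the
form $d\,|u\rangle\langle u|\,\nu(du)$, with $\nu$ a probability measure on unit
vectors. By averaging, we may then fix the algorithm's coins.

Let $H_t$ be the outcomes of the first $t$ batches, and let
$I_t=I(v_{\ge t};H_t\mid v_{<t})$. Independence of the vectors gives
$I(v_{\ge t};H_t)\le I_t$. We claim that
\begin{equation}\label{eq:info}
I_t+1\le d/K_t\qquad(0\le t\le T).
\end{equation}
This holds for $t=0$. Assume it for some $t<T$. Write $k=K_{t+1}$, so that
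$K_t=k^{12}$. Put $p=\sum_{s>t}p_s\le2k/\sqrt d$ and $R=k^8\le p_t/p$. Let
$\rho'=\sum_{s\le t}p_s|v_s\rangle\langle v_s|+p\Id/d$, which does not depend on
$v_{>t}$. By the chain rule,
\[
I_{t+1}\le I_t+I(v_{>t};H_{t+1}\mid H_t,v_{\le t}).
\]
The last term is at most the sum, over the copies in batch $t+1$, of the expected
KL divergence of the outcome law under $\rho$ from the law under $\rho'$.

Fix one such copy. Its measure $\nu$ is determined by $H_t$. Put
$g_s=d|\langle u|v_s\rangle|^2$ and $G=\sum_{s>t}(p_s/p)g_s$. The two laws have
$\nu$-densities $a+pG$ and $a+p$, where $a=\sum_{s\le t}p_sg_s\ge pRg_t$. Their ratio
is at most $d$. For $0\le x\le d$ we have
$x\ln x-x+1\le O(\ln d)(\sqrt x-1)^2$, as one sees by treating $x\le4$ and $x\ge4$
separately. Since $|\sqrt{a+pG}-\sqrt{a+p}|$ is nonincreasing in $a$, the KL
divergence is at most $O(p\ln d)F^2$, where
\[
F=\bigl\|\sqrt{Rg_t+G}-\sqrt{Rg_t+1}\bigr\|_{L^2(\nu)} .
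\]
Each square root is the Euclidean norm of a vector that is affine in $v_{\ge t}$,
and $d\int|\langle u|w\rangle|^2\nu(du)=\|w\|^2$ for every $w$. So the triangle
inequality shows that $F$ is $2\sqrt R$-Lipschitz in $v_{\ge t}$.

Suppose $v_{\ge t}$ is resampled independently of $H_t$. Then for each $u$ the
variables $g_t,\dots,g_T$ are independent with law $d\cdot\mathrm{Beta}(1,d-1)$.
This law has mean $1$, variance at most $1$, and density at most $1$. The mean of
$F^2$ is then at most
\[
\E(G-1)^2\cdot\E\frac1{Rg_t+1}\le\Pr[g_t\le R^{-1/2}]+R^{-1/2}\le2R^{-1/2}.
\]
For the true vectors, Lemma~\ref{lem:transport} and~\eqref{eq:info} therefore give
$\E F^2=O(R^{-1/2}+R/K_t)=O(k^{-4})$. Since $np\le2k^2d$ and $k\ge K\gg\ln d$,
\[
I_{t+1}+1\le d/k^{12}+O(d\ln d/k^2)\le d/k .
\]
This proves~\eqref{eq:info}.

Finally, let $\Pi$ project onto $\lceil d/2\rceil$ eigenvectors of $\wh\rho$ with
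the smallest eigenvalues. These eigenvalues are at most $2/d$. The function
$\|\Pi v_T\|-1/\sqrt2$ is $1$-Lipschitz in $v_T$, and it has mean square $O(1/d)$
when $v_T$ is resampled. By Lemma~\ref{lem:transport} and~\eqref{eq:info}, its true
mean square is $O(1/K)$. So $\|\Pi v_T\|\ge1/2$ with probability $1-o(1)$, and in
that case
\[
1+\Dchi{\rho}{\wh\rho}\ge\frac d2\fro{\Pi\rho\Pi}^2
\ge\frac d2\,p_T^2\|\Pi v_T\|^4\ge\frac{K^2}{32}>2 .
\]
This contradicts the assumed success probability.
\end{proof}

\section{Open Problems}

The result of~\cite{PSTW26} shows that collective $\chi^2$-tomography needs no
logarithmic factors. Can they also be removed from the black-box reduction, or at
least from the single-copy bounds?

Theorem~\ref{thm:rounds} settles how the number of rounds must grow with $d$, in the
worst case over $r$, when $\eps$ is constant. It says nothing about the dependence
on $\eps$. It would be interesting to know whether an equally simple algorithm
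achieves the copy bounds of Theorem~\ref{thm:main}, up to logarithms, in
$O(\log\log(d/\eps))$ rounds.

\end{document}
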